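\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TReg}{\mathrm{TReg}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\alg}{\textsf{PCG}}

\title{Simultaneous Submodular Coordination from Private Forecasts:\\ Optimal Ratios in Three Regimes of Forecast Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurate forecasts must be for a team to coordinate from them in one simultaneous move. There are $N$ agents with $K$ actions each, and a time-varying monotone submodular objective with marginal gains in $[0,1]$ and curvature at most $\kappa$. Each agent holds its own forecast of the next objective, correct to within $\eps$ on every marginal gain, and cannot share it before acting. Call a ratio $\alpha$ attainable if the $\alpha$-approximate tracking regret per agent and time step can be made to vanish. As $K\to\infty$ and $\eps\to0$, we determine the best attainable ratio in three regimes. It is $1$ if $\eps N\ln K\to0$. It is $1-\kappa/e$ if $\eps N\ln K\to\infty$ and $\ln(1/\eps)\gg\ln K/\ln\ln K$. It is $1-\kappa$, the guarantee of agents that ignore one another, if $\ln(1/\eps)\ll\ln K/\ln\ln K$ and $\ln N$ exceeds a fixed power of $1/\eps$. Thus, for teams of unrestricted size, coordination has a threshold at order $\ln K/\ln\ln K$ correct digits of forecast. A new algorithm attains $1-\kappa/e$ with neither messages nor shared randomness. The impossibility results allow unlimited computation, shared randomness, and unlimited communication after every action. In contrast, with one common forecast, ratio $1$ is attainable whenever $\eps\to0$.
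\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-robot target tracking, mapping, and monitoring~\cite{tokekar,atanasov,krause} are commonly modeled by the sequence of problems
\begin{equation}\label{eq:intro}
\max_{a_{i,t}\in\calV_i,\ i=1,\dots,N}\ f_t(\{a_{1,t},\dots,a_{N,t}\}),\qquad t=1,\dots,T,
\end{equation}
where $\calV_i$ holds the $K$ actions of robot $i$ and $f_t$ is a monotone submodular utility. Choosing greedily, one robot after another, secures half of the optimum~\cite{fisher}, but the delay grows with the team. Simultaneous decisions avoid this delay~\cite{dog}. If $f_t$ also changes quickly, past rewards say little about the next one, and the robots must rely on forecasts.

Sharma, Navsalkar, Xu, and Tzoumas~\cite{odog} combine simultaneous decisions and forecasts in the algorithm \textsf{O-DOG}. On a fully connected network, and for curvature $\kappa$, it reaches the ratio $1/(1+\kappa)$ with tracking regret $\tilde O\big(\sqrt{\mathcal D(T)(\Delta(T)+N)}\big)$. Here $\Delta(T)$ counts the changes of the optimal actions, and $\mathcal D(T)$ is the squared error with which the robots predict their rewards. However, a robot's reward depends on what its teammates do at the same moment. Making $\mathcal D(T)$ small therefore requires predicting the teammates, each of whom acts on a slightly different forecast. We ask: \emph{if every robot forecasts the environment to within $\eps$, but the forecasts are private, how well can any simultaneous algorithm do?}

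To our knowledge, earlier work does not answer this question. The tracking-regret bounds of~\cite{osg,maspl} use no forecasts and become linear when the optimum moves at every step, and the optimistic method of~\cite{sisalem} is centralized. The analyses in~\cite{gharesifard,grimsman} limit which decisions a greedy agent observes. Letting each vehicle solve the team's problem with its own data is known as implicit coordination, and inconsistent data are known to cause conflicts in it~\cite{alighanbari}. Two results are closest to ours. Konda, Chandan, and Marden~\cite{konda} study set covering in which each agent knows the weights up to a factor $1\pm\eps$, and obtain a price of anarchy $1-e^{-(1-\eps)/(1+\eps)}$. This concerns equilibria, where the agents respond to each other's actual actions. Fujii~\cite{fujii} shows that acting on private types retains, in the worst case, a fraction $1-1/e$ of the optimum for independent types and $\Theta(1/\sqrt N)$ for correlated types. There, an agent may know almost nothing about its teammates' options, whereas ours knows the whole objective almost exactly. Finally, work on erroneous oracles~\cite{hassidim} and on sensitivity~\cite{mcmeel} has a single decision maker.

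Our main result (Theorem~\ref{thm:main}) gives the best ratio $\alpha^\star$ at which the tracking regret can be made $o(NT)$, for marginal gains in $[0,1]$. As $K\to\infty$ and $\eps\to0$, with $C$ an absolute constant,
\[
\alpha^\star=\begin{cases}
1 & \text{if } \eps N\ln K\to0,\\[2pt]
1-\kappa/e & \text{if } \eps N\ln K\to\infty \text{ and } \ln\frac1\eps\gg\frac{\ln K}{\ln\ln K},\\[2pt]
1-\kappa & \text{if } \ln N\ge\eps^{-C} \text{ and } \ln\frac1\eps\ll\frac{\ln K}{\ln\ln K}.
\end{cases}
\]
Three contributions lead to it. First, the \emph{Probing Continuous Greedy} algorithm (\alg) attains $1-\kappa/e$ without any message, from a precision that does not depend on $N$ (Theorem~\ref{thm:alg}). Second, once $N$, $K$, and $\eps N\ln K$ are large, no algorithm does noticeably better (Theorem~\ref{thm:cap}). The constant $1-\kappa/e$ is known as the limit of efficient computation~\cite{svw}, but here it binds agents with unlimited computing power. Third, with lower precision and large teams, no algorithm improves on the ratio that~\cite{odog} obtains with no network at all (Theorem~\ref{thm:collapse}). For $\kappa=1$ and any fixed $\eps>0$, the team's utility can be an arbitrarily small fraction of the optimum once $N$ and $K$ are large enough.

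\section{Simultaneous Submodular Coordination from Private Forecasts}\label{sec:problem}

We use the following notation:
\begin{itemize}
\item $[n]\triangleq\{1,\dots,n\}$, and the agents are indexed by $[N]$;
\item $\calV$ is the disjoint union of the action sets $\calV_i$, each of size $K\ge2$;
\item a \emph{joint action} is a subset of $\calV$ with one element from each $\calV_i$;
\item $f(a\,|\,S)\triangleq f(S\cup\{a\})-f(S)$, and inequalities between vectors are coordinatewise.
\end{itemize}

\begin{definition}[Admissible Objectives]\label{def:class}
For $\kappa\in(0,1]$, the class $\calF_\kappa$ consists of the functions $f:2^{\calV}\to\mathbb R$ with $f(\emptyset)=0$ such that, for all $a\in\calV$ and $S\subseteq S'\subseteq\calV$,
\[
1\ge f(a\,|\,S)\ge f(a\,|\,S')\ge0\qquad\text{and}\qquad f(a\,|\,\calV\setminus\{a\})\ge(1-\kappa)f(\{a\}).
\]
\end{definition}

These are the normalized, non-decreasing submodular functions with marginal gains at most $1$ and curvature~\cite{conforti} at most $\kappa$.

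\begin{problem}[Simultaneous Coordination from Private Forecasts]\label{pr:main}
At each time step $t\in[T]$:
\begin{enumerate}
\item the environment chooses $f_t\in\calF_\kappa$ and forecasts $\hat f_{1,t},\dots,\hat f_{N,t}\in\calF_\kappa$, possibly depending on the past;
\item agent $i$ receives $\hat f_{i,t}$ and a fresh random seed common to all agents, and selects $a_{i,t}\in\calV_i$ without communicating;
\item $f_t$, all forecasts, and the joint action $\calA_t\triangleq\{a_{i,t}\}_{i\in[N]}$ are revealed to all agents.
\end{enumerate}
The agents aim to maximize $\sum_t f_t(\calA_t)$.
\end{problem}

Step 3 subsumes any exchange that follows the actions, including the one in~\cite{odog}. It only strengthens our impossibility results, since our algorithms do not use it.

\begin{definition}[Forecast Error and Precision]
Agent $i$'s forecast error at time $t$ is
\[
\eps_{i,t}\triangleq\max_{a\in\calV,\ S\subseteq\calV}\big|\hat f_{i,t}(a\,|\,S)-f_t(a\,|\,S)\big|.
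\]
An environment is \emph{$\eps$-accurate} if always $\eps_{i,t}\le\eps$. We call $b\triangleq\ln(1/\eps)$ its \emph{precision}.
\end{definition}

Unlike $\mathcal D(T)$, this error does not involve the teammates' current actions. It says that each agent knows every marginal gain of every agent to within $\eps$.

\begin{definition}[Tracking Regret, cf.~\cite{odog}]
Let $\mathrm{OPT}(f)$ be the largest value of $f$ on a joint action. For $\alpha\in[0,1]$,
\[
\TReg^{(\alpha)}_T\triangleq\sum_{t=1}^T\big[\alpha\,\mathrm{OPT}(f_t)-f_t(\calA_t)\big],\qquad
\Reg_\alpha(N,K,\eps)\triangleq\inf\ \sup\ \frac{\E\,\TReg^{(\alpha)}_T}{NT},
\]
where the infimum is over algorithms and the supremum is over $\eps$-accurate environments.
\end{definition}

All our bounds on $\Reg_\alpha$ hold for every $T\ge1$, so we omit $T$ from the notation.

\textbf{Baselines.} If all forecasts were equal, the agents could maximize the same function with the same tie-breaking and obtain $\mathrm{OPT}(f_t)-2\eps N$. With private forecasts and a sequential greedy pass, the argument of~\cite{fisher} gives $\mathrm{OPT}(f_t)/2-\eps N$. Problem~\ref{pr:main} allows neither. It does allow each agent to maximize $\hat f_{i,t}(\{a\})$ on its own. Then $f_t(\calA_t)\ge(1-\kappa)\sum_if_t(\{a_{i,t}\})\ge(1-\kappa)(\mathrm{OPT}(f_t)-2\eps N)$, so
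\begin{equation}\label{eq:trivial}
\Reg_{1-\kappa}(N,K,\eps)\le2\eps .
\end{equation}

\section{Probing Continuous Greedy Algorithm (\alg)}\label{sec:algorithm}

In \alg\ (Algorithm~\ref{alg:pcg}), each agent computes a randomized plan for the whole team from its own forecast, and executes its own part. The computation must give nearly the same plan for nearby forecasts.

Fix an integer $M\ge2$ and let $\gamma_r\triangleq(1-1/M)^{M-r}$. For $z\in\mathbb R_{\ge0}^{\calV}$, let $\calR(z)$ contain each $a\in\calV$ independently with probability $1-e^{-z_a}$. The \emph{score} of action $a$ at $z$ in iteration $r$ is
\begin{equation}\label{eq:score}
U^f_r(z)_a\triangleq\gamma_{r+1}e^{-z_a}\,\E f\big(a\,|\,\calR(z)\setminus\{a\}\big)+\big(1-\gamma_{r+1}e^{-z_a}\big)f\big(a\,|\,\calV\setminus\{a\}\big).
\end{equation}
A score is an average of marginal gains, with weights that do not depend on $f$. We write $\E_s$ for the expectation over a scale $s\in[2M^{-3/4},2M^{-1/2}]$ whose logarithm is uniformly distributed.

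\begin{algorithm}[h]
\caption{Probing Continuous Greedy (\alg) for agent $i$ at time step $t$.}\label{alg:pcg}
\begin{algorithmic}[1]
\REQUIRE Number of iterations $M$; forecast $\hat f=\hat f_{i,t}$.
\ENSURE Action $a_{i,t}$.
\STATE $\eta\gets\frac14\ln M$;\quad $x_0\gets0\in\mathbb R^{\calV}$;\quad $p_0,\pi_0\gets(1/K,\dots,1/K)\in\mathbb R^{\calV}$;
\FOR{$r=0,\dots,M-1$}
\STATE $u_r\gets\E_s\,U_r^{\hat f}(x_r+s\pi_r)$;
\STATE $p_{r+1,a}\gets p_{r,a}e^{\eta u_{r,a}}\big/\sum_{a'\in\calV_j}p_{r,a'}e^{\eta u_{r,a'}}$, for all $j\in[N]$ and $a\in\calV_j$;
\STATE $x_{r+1}\gets x_r+p_{r+1}/M$;\quad $\pi_{r+1}\gets(\pi_r+p_{r+1})/2$;
\ENDFOR
\STATE \textbf{draw} $a_{i,t}$ from the distribution $(x_{M,a})_{a\in\calV_i}$.
\end{algorithmic}
\end{algorithm}

\textbf{Intuition Behind Algorithm~\ref{alg:pcg}.} The plan $x_r$ grows as in continuous greedy~\cite{calinescu}, with curvature handled by the decomposition of~\cite{svw} and the distorted objective of~\cite{feldman}. The distinguishing step is line 3, which evaluates the scores at $x_r$ plus a small \emph{probe} $s\pi_r$. The probe has two purposes.

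It keeps the number of iterations small. The probe dominates the step $p_{r+1}/M$ before that step is known, so the scores already account for the overlap that the step creates. The algorithm can therefore follow the updated weights, as in the be-the-leader argument~\cite{kalai}, at a learning rate that grows with $M$. This saves a factor $\ln\ln K$, as large multiplicative steps do in distributed covering~\cite{baryehuda}.

It also keeps each iteration stable. The discrepancy between two runs on nearby forecasts is bounded by a small multiple of the probe. It therefore acts like a small change of $s$, which the average over $s$ absorbs. Each iteration then magnifies errors by at most a constant, whatever $N$, $K$, and $\eta$ are. Averaging over rescaled points is also used, for a different purpose, in the surrogate gradients of~\cite{maspl}.

\section{Performance Guarantees}\label{sec:bound}

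\begin{theorem}[Approximation Performance of \alg]\label{thm:alg}
For every $M\ge2$ and every environment of Problem~\ref{pr:main}, \alg\ guarantees
\begin{equation}\label{eq:alg}
\E\,\TReg_T^{(1-\kappa/e)}\le NT\Big(\frac2{\sqrt M}+\frac{4\ln K}{M\ln M}\Big)+e^{4M}\,\E\sum_{t=1}^T\sum_{i=1}^N\eps_{i,t}.
\end{equation}
In particular, for precision $b\ge16$, the choice $M=\lfloor b/8\rfloor$ gives
\begin{equation}\label{eq:alg2}
\Reg_{1-\kappa/e}(N,K,\eps)\le O\Big(\frac1{\sqrt b}+\frac{\ln K}{b\ln b}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:alg}. \alg\ needs neither $\kappa$ nor the common seed. Its expectations can be estimated from $\mathrm{poly}(N,K,1/\eps)$ samples, because the proof treats an error in a score exactly like a forecast error.

When $\eps$ is small compared with $1/(N\ln K)$, agents with unlimited computation can agree on an entire joint action. They do so by sharing the perturbations of~\cite{kalai}.

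\begin{proposition}[Agreement at Very High Precision]\label{prop:agree}
$\Reg_1(N,K,\eps)\le\sqrt{8\eps N\ln K}$.
\end{proposition}

\begin{proof}
Fix a time step. Use the seed to draw independent rate-one exponential variables $X_\calA$, one for each joint action. Agent $i$ executes its part of the maximizer of $\lambda\hat f_i(\calA)+X_\calA$. Let $\calA^\star$ maximize $\lambda f(\calA)+X_\calA$. Since $\E X_\calA=1$ and $\E\max_\calA X_\calA\le1+N\ln K$, we have $\E f(\calA^\star)\ge\mathrm{OPT}(f)-N\ln K/\lambda$.

Also $|\hat f_i(\calA)-f(\calA)|\le\eps N$, so all agents select $\calA^\star$ if it wins by a margin above $2\lambda\eps N$. By memorylessness, the margin stochastically dominates a rate-one exponential variable. Agreement thus fails with probability at most $2\lambda\eps N$, and a failure costs at most $N$. Take $\lambda=\sqrt{\ln K/(2\eps N)}$.
\end{proof}

\section{Fundamental Limits}\label{sec:limits}

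We now bound what any algorithm can achieve. The environments below are \emph{i.i.d.}: they draw $(f_t,\hat f_{1,t},\dots,\hat f_{N,t})$ independently over time from one distribution, which the agents may know.

\begin{theorem}[The Barrier $1-\kappa/e$]\label{thm:cap}
For every $\delta>0$ there is $C_\delta$ with the following property. If $\eps\in(0,1]$ and $\min\{N,\ K,\ \eps N\ln K\}\ge C_\delta$, then there is an $\eps$-accurate i.i.d.\ environment in which, for every algorithm and every $t$,
\[
\E\,\mathrm{OPT}(f_t)\ge(1-\delta)N\qquad\text{and}\qquad\E f_t(\calA_t)\le(1-\kappa/e+\delta)N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cap}. The objective has many good joint actions, and the agents see their qualities rounded to slightly different grids. As in Rubinstein's electronic mail game~\cite{rubinstein}, a chain of small disagreements prevents the team from settling on any of them.

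\begin{theorem}[Collapse to $1-\kappa$]\label{thm:collapse}
There is an absolute constant $C$ with the following property. Let $\eps,\delta\in(0,1/4]$ and $\bar b\triangleq\ln(1/(\eps\delta))$. Suppose that either
\begin{enumerate}
\item[(a)] $\ln K\ge C\,\bar b\ln(\bar b/\delta)$ and $\ln N\ge(\eps\delta)^{-C}$, or
\item[(b)] $\ln K\ge C\,\bar b^{\,5}$ and $\ln N\ge C\,\bar b^{\,6}$.
\end{enumerate}
Then there is an $\eps$-accurate i.i.d.\ environment in which, for every algorithm and every $t$,
\[
\E\,\mathrm{OPT}(f_t)\ge(1-\delta)N\qquad\text{and}\qquad\E f_t(\calA_t)\le(1-\kappa+\delta)N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. For $\kappa=1$, the objective is a sum over targets of $c_qL_q/(c_q+L_q)$, where $L_q$ is the total effort that target $q$ receives. This is the functional form simulated in~\cite{odog}, although our efforts do not come from planar distances. Only the weights $c_q$ are uncertain. Each forecast is the conditional mean of $f_t$ given all but a few of the environment's random bits, and it has relative error at most $\eps$ on every marginal gain.

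Part (a) matches the dependence on $K$ in~\eqref{eq:alg2}. Part (b) needs only sizes quasi-polynomial in $1/\eps$. It shows that, for fixed $\alpha>1-\kappa$ and $c>0$, no algorithm guarantees $\E\,\TReg^{(\alpha)}_T\le\eps^cNT\,\mathrm{polylog}(NKT)$. Hence $\mathcal D(T)$ in the bound of~\cite{odog} cannot be replaced by the squared error of private environment forecasts, for \textsf{O-DOG} or for any other simultaneous algorithm. That bound remains valid. In these environments, no method of predicting the teammates makes $\mathcal D(T)$ small.

\begin{definition}[Optimal Ratio]
Along a sequence of triples $(N,K,\eps)$, the optimal ratio is
$\alpha^\star\triangleq\sup\{\alpha\in[0,1]:\limsup\Reg_\alpha(N,K,\eps)\le0\}$.
\end{definition}

\begin{theorem}[Three Regimes]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Fix $\kappa\in(0,1]$, take a sequence with $K\to\infty$ and $\eps\to0$, and let $\Lambda\triangleq\ln K/\ln\ln K$.
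\begin{itemize}
\item If $\eps N\ln K\to0$, then $\alpha^\star=1$.
\item If $\eps N\ln K\to\infty$ and $b/\Lambda\to\infty$, then $\alpha^\star=1-\kappa/e$.
\item If $\ln N\ge\eps^{-C}$ and $b/\Lambda\to0$, then $\alpha^\star=1-\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
The first case is Proposition~\ref{prop:agree}. In the second, $b\ln b/\ln K\to\infty$, so~\eqref{eq:alg2} gives $\alpha^\star\ge1-\kappa/e$. Moreover $\eps\ln K\to0$, so $N\to\infty$, and Theorem~\ref{thm:cap} eventually applies for each fixed $\delta$. It gives $\Reg_\alpha\ge\alpha-(1-\kappa/e)-2\delta$. In the third case,~\eqref{eq:trivial} gives $\alpha^\star\ge1-\kappa$. Here $b\ln b=o(\ln K)$. Taking $C$ to be twice the constant of Theorem~\ref{thm:collapse}, part (a) eventually applies for each fixed $\delta$ and gives $\Reg_\alpha\ge\alpha-(1-\kappa)-2\delta$.
\end{proof}

The threshold $\Lambda$ has the same form as the lower bound of Balkanski and Singer on rounds of parallel queries~\cite{balkanski}. Their argument hides the optimum from polynomially many queries, so it does not apply to agents that can read an entire forecast.

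\section{Conclusion}\label{sec:con}

We determined the optimal ratio of simultaneous submodular coordination from private forecasts in three asymptotic regimes. An environment can be accurately predicted by every agent and still be impossible for the team to track. For teams of unrestricted size, the ratio rises from $1-\kappa$ to $1-\kappa/e$ at a precision of order $\ln K/\ln\ln K$, and \alg\ attains the higher value without communication.

\textbf{Future work.} Theorem~\ref{thm:main} leaves open the critical windows $\eps N\ln K=\Theta(1)$ and $b=\Theta(\Lambda)$. It also leaves open the exact precision needed by teams smaller than those of Theorem~\ref{thm:collapse}(a). Our hard instances are worst-case constructions with large constants, and objectives with planar structure may need much less precision.

\appendices

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Notation introduced in an appendix is local to it. Fix a time step and condition on $f=f_t$ and the forecasts. Let $x_r,p_r,\pi_r,u_r$ be the iterates of Algorithm~\ref{alg:pcg} when it is run on the true $f$.

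Let $\ell_a=f(a\,|\,\calV\setminus\{a\})$, $\ell(S)=\sum_{a\in S}\ell_a$, and $g=f-\ell$. Then $g\in\calF_1$. Put $G(z)=\E g(\calR(z))$. Its partial derivatives
\[
\partial_aG(z)=e^{-z_a}\E g(a\,|\,\calR(z)\setminus\{a\})=\E g(a\,|\,\calR(z))
\]
lie in $[0,1]$ and are non-increasing in $z$. By~\eqref{eq:score}, $U^f_r(z)=\gamma_{r+1}\nabla G(z)+\ell$. So $U_r^f$ is non-increasing in $z$, and its entries lie in $[0,1]$.

\begin{lemma}\label{lem:value}
If the agents draw their actions independently from $x_M$, the resulting joint action satisfies
\[
\E f(\calA)\ge(1-\kappa/e)\,\mathrm{OPT}(f)-2N/\sqrt M-N\ln K/(\eta M).
\]
\end{lemma}

\begin{proof}
Let $O=\{o_1,\dots,o_N\}$ be optimal, and let $\Phi_r=\gamma_rG(x_r)+\langle\ell,x_r\rangle$. Line 4 gives $p_{r+1}\le e^\eta p_r\le2M^{1/4}\pi_r$. Hence $x_{r+1}\le x_r+s\pi_r$ for every admissible $s$. Since $\nabla G$ is non-increasing and $\gamma_{r+1}-\gamma_r=\gamma_{r+1}/M$,
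\begin{equation}\label{eq:step}
M(\Phi_{r+1}-\Phi_r)\ge\langle u_r,p_{r+1}\rangle+\gamma_{r+1}G(x_r).
\end{equation}

Let $Z$ be the normalizer of agent $j$ in line 4, so that $\ln(p_{r+1,a}/p_{r,a})=\eta u_{r,a}-\ln Z$ on $\calV_j$. The average of the left side under $p_{r+1}$ is a relative entropy, so $\ln Z\le\eta\sum_{a\in\calV_j}p_{r+1,a}u_{r,a}$. Setting $a=o_j$ in the same identity and summing over $r$ and $j$ gives
\begin{equation}\label{eq:btl}
\sum_r\langle u_r,p_{r+1}\rangle\ge\sum_r\sum_{a\in O}u_{r,a}-\frac{N\ln K}\eta .
\end{equation}

Monotonicity and submodularity give $\sum_{a\in O}\partial_aG(z)\ge g(O)-G(z)$. Also $G(x_r+s\pi_r)\le G(x_r)+2N/\sqrt M$, because $\|\pi_r\|_1=N$. Therefore
\begin{equation}\label{eq:opt}
\sum_{a\in O}u_{r,a}+\gamma_{r+1}G(x_r)\ge\gamma_{r+1}g(O)+\ell(O)-2N/\sqrt M .
\end{equation}
Now $\frac1M\sum_r\gamma_{r+1}=1-(1-1/M)^M\ge1-1/e$. Combining~\eqref{eq:step}--\eqref{eq:opt},
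\[
\Phi_M\ge f(O)-g(O)/e-2N/\sqrt M-N\ln K/(\eta M).
\]
By curvature, $\ell(O)\ge(1-\kappa)f(O)$, so $g(O)\le\kappa f(O)$.

Finally, for any fixed $S$, adding $\calR(x_M)\cap\calV_j$ to $S$ raises $g$ by at most $\sum_{a\in\calV_j}x_{M,a}\,g(a\,|\,S)$ in expectation. This is the expected gain of one action drawn from $x_M$. Making this replacement agent by agent shows $\E g(\calA)\ge G(x_M)$, so $\E f(\calA)\ge\Phi_M$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\hat x_M$ be computed from a forecast with error $\eps$. On each $\calV_j$, the distributions $\hat x_M$ and $x_M$ are within total variation distance $e^{4M}\eps$.
\end{lemma}

\begin{proof}
Let $\vartheta_r=20^r\eta\eps$. Since $8\vartheta_M=2\ln M\cdot20^M\eps\le e^{4M}\eps$, we may assume $\vartheta_M\le1/8$. We show by induction that $|\ln(\hat p_{r,a}/p_{r,a})|\le\vartheta_r$ for all $a$. This holds for $r=0$.

Suppose it holds up to $r$. Then $|\hat p_j-p_j|\le2\vartheta_jp_j\le2\vartheta_r2^{j-r}p_j$ for $j\le r$. Since $\pi_r=2^{-r}p_0+\sum_{j=1}^r2^{j-r-1}p_j$ and $s\ge2/M$,
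\[
|\hat\pi_r-\pi_r|\le2\vartheta_r\pi_r,\qquad|\hat x_r-x_r|\le\frac{4\vartheta_r}M\,\pi_r\le2\vartheta_rs\pi_r .
\]
Using $1-4\vartheta_r\ge e^{-8\vartheta_r}$, we obtain
\[
x_r+e^{-8\vartheta_r}s\pi_r\ \le\ \hat x_r+s\hat\pi_r\ \le\ x_r+e^{8\vartheta_r}s\pi_r .
\]
Each entry of $U^f_r(x_r+s\pi_r)$ is a non-increasing $[0,1]$-valued function of $\ln s$, and $\E_s$ averages it over an interval of length $\eta$. Shifting the interval by $8\vartheta_r$ changes the average by at most $8\vartheta_r/\eta$. Replacing $f$ by the forecast changes any score by at most $\eps$. Hence
\[
\eta\|\hat u_r-u_r\|_\infty\le8\vartheta_r+\eta\eps\le9\vartheta_r .
\]
The numerators in line 4 thus agree up to a factor $e^{10\vartheta_r}$, and so do the denominators. This completes the induction. It follows that $|\hat x_M-x_M|\le2\vartheta_Mx_M$, so the distance is at most $\vartheta_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
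By Lemma~\ref{lem:stable}, we can couple each agent's action, independently across agents, with a draw from $x_M$ so that the two differ with probability at most $e^{4M}\eps_{i,t}$. Replacing one action changes $f$ by at most $1$. Lemma~\ref{lem:value} and a sum over $t$ give~\eqref{eq:alg}. For $M=\lfloor b/8\rfloor$ we have $e^{4M}\eps\le e^{-b/2}$, which gives~\eqref{eq:alg2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

Two reductions apply here and in Appendix~\ref{app:collapse}. First, it suffices to treat $\kappa=1$. The map $g\mapsto(1-\kappa)|\cdot|+\kappa g$ sends $\calF_1$ into $\calF_\kappa$, does not increase forecast errors, and turns the bounds for $\kappa=1$ into the stated ones. Second, in an i.i.d.\ environment, the history and the agents' random choices are independent of the current draw. We condition on them, so that each agent's action is a deterministic function of its current forecast.

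We may assume that $1/\delta\ge4$ is an integer, and it suffices to prove the theorem with $4\delta$ in place of $\delta$. Let $B=\lceil(2/\delta)(\ln(1/\delta)+3)\rceil$, and let $\beta\in(0,B^{-2}]$ be small enough in terms of $\delta$.

\textbf{Plans.} At most $2^NK^{(1-\beta)N}$ joint actions share more than $\beta N$ elements with a given one. So, for $K\ge4^{1/\beta}$, greedy selection gives a family $\Sigma$ of at least $K^{\beta N/2}$ joint actions whose pairwise intersections have size at most $\beta N$. We call them \emph{plans}. For $z\in[0,1]^{\calV}$ and distinct plans $\sigma,\tau$, put
\[
s=\frac1N\sum_{a\in\calV}z_a,\qquad x_\sigma=\frac1N\sum_{a\in\sigma}z_a,\qquad x_{\sigma\tau}=\frac1N\sum_{a\in\sigma\cap\tau}z_a\le\beta .
\]
We identify sets with their indicator vectors. Call $\sigma$ \emph{active} at $z$ if $x_\sigma\ge\delta/2$, and let $D=\{z:s\le\ln(1/\delta)+2\}$. Fewer than $B$ plans are active at any point of $D$. Indeed, $B$ active plans would give $s\ge B\delta/2-\binom B2\beta>\ln(1/\delta)+2$ by Bonferroni's inequality.

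The next lemma rewards all the plans within one submodular function. For a single plan, such functions are familiar from symmetry-gap constructions~\cite{vondrak,llv}. The additional difficulty here is that the plans overlap.

\begin{lemma}\label{lem:plans}
There are functions $g_v\in\calF_1$, indexed by $v\in[0,1]^\Sigma$, such that:
\begin{enumerate}
\item[(i)] $|g_v(a\,|\,S)-g_{v'}(a\,|\,S)|\le B\|v-v'\|_\infty$ for all $a$ and $S$;
\item[(ii)] $g_v(\sigma)\ge(1-3\delta)N$ if $v_\sigma=1$;
\item[(iii)] $g_v(\calA)\le(1-1/e)N$ if $\calA$ is a joint action with $|\calA\cap\sigma|\le\delta N$ whenever $v_\sigma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\delta/2]$ and $1$ on $[\delta,1]$. Define $h$ on $[0,1]$ by $h(0)=0$ and
\[
1+h'(x)=\Big(1-\int_0^x\chi(y/2)\,dy\Big)^{-1}.
\]
The integral lies between $(x-2\delta)_+$ and $(x-\delta)_+$. Hence $h=0$ on $[0,\delta]$, and
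\[
h'\ge0,\qquad h''\le(1+h')^2\le\delta^{-2},\qquad1+h(1)\ge\ln\frac1{2\delta}.
\]
For $P\subseteq\Sigma$, let
\[
E_P(z)=(1+\delta)s+\sum_{\sigma\in P}h(x_\sigma)-\delta^{-2}\sum_{\{\sigma,\tau\}\subseteq P}\chi(x_\sigma)\chi(x_\tau)\,x_{\sigma\tau}^2 .
\]
Write $\partial_a=N\,\partial/\partial z_a$. Only active plans contribute to the sums or their derivatives. So on $D$, with sums restricted to $P$,
\begin{align*}
\partial_aE_P&=1+\delta+\sum_{\sigma\ni a}h'(x_\sigma)+O_\delta(\beta),\\
\partial_a\partial_{a'}E_P&=\sum_{\sigma\ni a,a'}h''(x_\sigma)-2\delta^{-2}\sum_{\{\sigma,\tau\}:\ a,a'\in\sigma\cap\tau}\chi(x_\sigma)\chi(x_\tau)+O_\delta(\beta).
\end{align*}
Choose $\beta$ so that both error terms, and the last term of $E_P$, are at most $\delta/2$ in absolute value. Then $\partial_aE_P\ge1$.

We claim that $\partial_a\partial_{a'}E_P\le\partial_aE_P\,\partial_{a'}E_P$ on $D$, including when $a=a'$. Let $j$ be the number of plans in $P$ that contain $a,a'$ and have $x_\sigma>\delta$. If $j\ne1$, the left side is at most $\delta^{-2}(j-j(j-1))+\delta/2\le\delta/2$. If $j=1$, with plan $\sigma$, the left side is at most $(1+h'(x_\sigma))^2+\delta/2$, while each factor on the right is at least $1+h'(x_\sigma)+\delta/2$. This proves the claim.

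Thus $N(1-e^{-E_P})/(1+\delta)$ has non-negative, non-increasing partial derivatives on the down-closed set $D$, and they equal $1$ at the origin. Define
\[
g_P(S)=\frac N{1+\delta}\min\big\{1-e^{-E_P(S)},\ 1-\delta\big\}\quad\text{for }S\in D,
\]
and $g_P(S)=N(1-\delta)/(1+\delta)$ otherwise. Since $E_P\ge s$ on $D$, the function $g_P$ is constant on the sets of size at least $N\ln(1/\delta)$. Any smaller set stays in $D$ when two elements are added, and truncation preserves monotone submodularity. Hence $g_P\in\calF_1$.

Let $g_v=\E g_P$, where $P$ contains each $\sigma$ independently with probability $v_\sigma$. A marginal gain $g_P(a\,|\,S)$ is either zero for all $P$, or depends on $P$ only through the fewer than $B$ plans active at $S\cup\{a\}$. This gives (i). If $\sigma\in P$, then $E_P(\sigma)\ge1+h(1)\ge\ln(1/(2\delta))$, which gives (ii). In (iii), almost surely $E_P(\calA)\le1+\delta$, and $(1-e^{-1-\delta})/(1+\delta)\le1-1/e$.
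\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $J=4/\delta$, $L=\lceil BJ/\eps\rceil$, and $Q=B/\delta$. Draw independent levels $l_\sigma\in\{0,\dots,L\}$ with $\Pr[l_\sigma=l]\propto Q^{-l}$. The objective is $g_v$ with $v_\sigma=l_\sigma/L$.

Split the agents into groups $0,\dots,J-1$ of size at most $\delta N/2$, which is possible for $N\ge J$. For group $j$, round each level down to an integer congruent to $j$ modulo $J$, and replace negative results by $0$. The group's forecast is the function $g_{\hat v}$ built from these rounded levels. By Lemma~\ref{lem:plans}(i), its error is at most $BJ/L\le\eps$.

A plan has level $L$ with probability at least $Q^{-L}/2$, and
\[
\ln\big(|\Sigma|\,Q^{-L}\big)\ge\frac1\eps\Big(\frac\beta2\,\eps N\ln K-2BJ\ln Q\Big).
\]
So, if $C_\delta$ is large, some plan has level $L$ with probability at least $1-\delta$. By (ii), the expected optimum is at least $(1-4\delta)N$.

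The agents' joint action $\calA$ is a function of the levels. Suppose that $l_\sigma\ge1$ and $|\calA\cap\sigma|>\delta N$, and lower $l_\sigma$ by one. This changes the forecast of only one group, so $\sigma$ is active at the new joint action. The operation is injective and multiplies the probability of the level vector by $Q$. Therefore
\[
\Pr\big[l_\sigma\ge1,\ |\calA\cap\sigma|>\delta N\big]\le Q^{-1}\Pr[\sigma\text{ is active at }\calA].
\]
The right sides sum over $\sigma$ to at most $B/Q=\delta$. By (iii), $\E g_v(\calA)\le(1-1/e+\delta)N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

We use two standard inequalities~\cite{mcdiarmid}. By Hoeffding's, an average of $k$ independent variables in $[-1,1]$ exceeds its mean by $\tau$ with probability at most $e^{-k\tau^2/2}$. By Maurey's, if a function of a uniformly random permutation of $n$ items changes by at most $c$ under any transposition, then it exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(2nc^2)}$.

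\subsection{From Routing Systems to Environments}

A \emph{routing system} has finite sets of types $\Theta$, actions $\calW$, and targets. Action $a$ of type $\theta$ spreads one unit of effort over the targets according to a distribution $w(\cdot\,|\,\theta,a)$. A uniformly random $\xi\in\{\pm1\}^m$ determines a strictly positive distribution $\mu_\xi$ on the targets, the \emph{demand}. Type $\theta$ does not see the bits of $\xi$ in a set $I_\theta\subseteq[m]$. With $\theta$ uniform and independent of $\xi$, we require:
\begin{itemize}
\item[(P1)] If $\xi$ and $\xi'$ differ only within some $I_\theta$, then $|\ln\mu_\xi(q)-\ln\mu_{\xi'}(q)|\le\eps/4$ for every target $q$.
\item[(P2)] For at least a $1-\delta$ fraction of the $\xi$, there are random actions $a_\theta$, depending on $\xi$, such that $\E_{\theta,a_\theta}w(\cdot\,|\,\theta,a_\theta)$ is within total variation distance $\delta$ of $\mu_\xi$.
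\item[(P3)] There are sets of targets $H_\xi$ with $\E\mu_\xi(H_\xi)\le\delta$, such that $\E w(H_\xi\,|\,\theta,a)\ge1-\delta$ whenever $a$ is a function of $\theta$ and the bits outside $I_\theta$.
\end{itemize}
In words, the unseen bits barely affect the demand, and fully informed agents can meet it. Without those bits, almost all effort goes to targets that carry almost no demand.

\begin{lemma}\label{lem:routing}
Suppose that a routing system satisfies (P1)--(P3), that $K\ge|\calW|$, and that $N\ge|\Theta||\calW|/\delta$. Then, for $\kappa=1$, there is an $\eps$-accurate i.i.d.\ environment in which $\E\,\mathrm{OPT}(f_t)\ge(1-6\sqrt\delta)N$ and every algorithm has $\E f_t(\calA_t)\le3\sqrt\delta N$.
\end{lemma}

\begin{proof}
Form $P=\lfloor N/|\Theta|\rfloor$ batches, each with one agent of every type, and give the remaining agents arbitrary types. Each agent's $K$ actions are copies of elements of $\calW$, with every element represented. Let $L_q(S)$ be the total effort that the actions in $S$ put on $q$, and set
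\[
c_q=\frac{N\mu_\xi(q)}{\sqrt\delta},\qquad g_\xi(S)=\sum_q\frac{c_qL_q(S)}{c_q+L_q(S)} .
\]
Each term is concave, non-decreasing, and $1$-Lipschitz in $L_q$, so $g_\xi\in\calF_1$. An agent of type $\theta$ receives the conditional mean of $g_\xi$ given the bits outside $I_\theta$, which is also in $\calF_1$.

\emph{Accuracy.} Adding effort $w$ to $L$ gains $c^2w/((c+L)(c+L+w))$. For $w>0$, the derivative of its logarithm with respect to $\ln c$ lies in $[0,2]$. By (P1), every forecast marginal gain is within a factor $e^{\pm\eps/2}$ of the true one, and hence within $\eps$ of it.

\emph{Optimum.} For $\xi$ as in (P2), let $\lfloor P\Pr[a_\theta=a]\rfloor$ agents of type $\theta$ play $a$. Their effort vector is within $\ell_1$ distance $|\Theta||\calW|+|\Theta|+2\delta N\le4\delta N$ of $N\mu_\xi$. At $N\mu_\xi$ the value is $N/(1+\sqrt\delta)$. The other agents can only add value, so the expected optimum is at least $(1-\sqrt\delta-5\delta)N$.

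\emph{Algorithm.} For any joint action,
\[
g_\xi(\calA)\le\sum_{q\in H_\xi}c_q+\sum_i\big(1-w(H_\xi\,|\,\theta_i,a_i)\big).
\]
Applying (P3) to each batch bounds the expectation by $\sqrt\delta N+\delta N+|\Theta|\le3\sqrt\delta N$.
\end{proof}

\subsection{A System with Few Actions}

\begin{lemma}\label{lem:tree}
For $\eps,\delta\in(0,1/4]$, some routing system satisfies (P1)--(P3) with $\ln|\calW|=O(\bar b\ln(\bar b/\delta))$ and $\ln|\Theta|=e^{O(\bar b)}$.
\end{lemma}

We encode $\xi$ through $R$ levels of random cosine features~\cite{rahimi}. Each level halves the influence of a single bit, but magnifies errors that affect many inputs. The demand depends only on the last level. An action makes claims about a sample of values from every level. As in probabilistically checkable proofs~\cite{arora}, the claims are fixed before the positions to be checked are drawn.

\begin{proof}
Let $n=1000$, and let $\mathbb G$ be the set of multiples of $1/(50n)$ in $[-1,1]$. \emph{Rounding} a number means replacing it by one of its two neighbors in $\mathbb G$, at random and without bias. Set
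\[
R=\lceil C_1\bar b\rceil,\qquad k=\lceil C_2\ln(R/\delta)\rceil,\qquad n'=k(n+1),\qquad m=\lceil(n')^2n^{2R}/\delta\rceil .
\]
Here $C_2$ is a large absolute constant, and $C_1$ is then chosen so that $kn'2^{1-R}\le\eps/4$. Below, $c$ denotes positive absolute constants that do not depend on $C_1$ or $C_2$.

\textbf{Nodes and values.} Let $U_0=[m]$ and $U_{d+1}=U_d^n\times\{\pm1\}^n\times\{0,\pi/2\}$. A node of $U_d$ is thus a formula with $n^d$ leaves in $[m]$. For $u=(v_1,\dots,v_n,\omega,\phi)$, put
\[
\Gamma_u(z)=\cos\Big(\phi+\frac12\sum_{l=1}^n\omega_lz_l\Big).
\]
Define $y_u=\xi_u$ on $U_0$, and recursively $y_u=\E\,\Gamma_u(\tilde y_1,\dots,\tilde y_n)$, where the $\tilde y_l$ are independent roundings of the $y_{v_l}$.

As a function of one argument $y_{v_l}$, the value $y_u$ linearly interpolates a $\frac12$-Lipschitz function, so it is $\frac12$-Lipschitz. For $u\in U_R$, let $\bar y_u=y_u$ if the leaves of $u$ are distinct, and $\bar y_u=0$ otherwise. Then
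\begin{equation}\label{eq:flat}
\text{flipping one bit of $\xi$ changes $\bar y_u$ by at most }2^{1-R}.
\end{equation}
A uniform $u\in U_R$ has a repeated leaf with probability at most $n^{2R}/m$. Moreover, for every $\xi$ and $d\ge1$,
\begin{equation}\label{eq:energy}
|y_u-\Gamma_u(y_{v_1},\dots,y_{v_n})|\le0.01,\qquad\frac1{|U_d|}\sum_{u\in U_d}y_u^2\ge0.48 .
\end{equation}
The first bound follows from the grid spacing. The second follows from the first, since $\Gamma_u^2$ averages to $1/2$ over $\phi$, and it holds trivially for $d=0$.

\textbf{Types, actions, and efforts.} A type is an array of nodes $\theta_{d,j}\in U_d$, with rows $d=0,\dots,R-1$ and positions $j\in[n']$. An action is an array of claims $a_{d,j}\in\mathbb G$. The unseen bits are $I_\theta=\{\theta_{0,j}:j\in[n']\}$.

A target is an array of \emph{slots} $(u_{d,s},\sigma_{d,s})\in U_d\times\{\pm1\}$, for $d\in[R]$ and $s\in[k]$. To sample from $w(\cdot\,|\,\theta,a)$, first use an independent uniform permutation of each row to split its positions into $k$ single positions and $k$ ordered $n$-tuples. Then fill each slot $(d,s)$ independently, choosing by a fair coin between two rules.
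\begin{itemize}
\item \emph{Encoded.} Let $(j_1,\dots,j_n)$ be the $s$-th tuple of row $d-1$. Take $u=(\theta_{d-1,j_1},\dots,\theta_{d-1,j_n},\omega,\phi)$ with $\omega,\phi$ uniform, and a sign with mean $\Gamma_u(a_{d-1,j_1},\dots,a_{d-1,j_n})$.
\item \emph{Direct.} If $d<R$, let $j$ be the $s$-th single position of row $d$. Take $u=\theta_{d,j}$ and a sign with mean $-a_{d,j}$. If $d=R$, take a uniform $u\in U_R$ and a uniform sign.
\end{itemize}
Under the demand $\mu_\xi$, the slots are independent and each node $u$ is uniform. The sign has mean $0$ if $d<R$, and mean $\bar y_u/2$ if $d=R$.

We have $\ln|\calW|=Rn'\ln|\mathbb G|$. By induction $4|U_d|\le(4m)^{n^d}$, so $\ln|\Theta|\le Rn'n^R\ln(4m)$. These are the claimed sizes.

\textbf{Property (P1).} The functions $y\mapsto\ln(1\pm y/2)$ are $1$-Lipschitz on $[-1,1]$. By~\eqref{eq:flat}, changing $n'$ bits changes $\ln\mu_\xi(q)$ by at most $kn'2^{1-R}\le\eps/4$.

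\textbf{Property (P2).} Fix $\xi$ and let the $a_{d,j}$ be independent roundings of the $y_{\theta_{d,j}}$. For uniform $\theta$, the pairs $(\theta_{d,j},a_{d,j})$ are independent. Given the permutations, different slots use different pairs, so the slots are independent. Under either rule, $u$ is uniform in $U_d$. Given $u$, the sign has mean $y_u$ under the encoded rule. Under the direct rule it has mean $-y_u$ if $d<R$, and $0$ if $d=R$. The resulting law is therefore $\mu_\xi$ with $y_u$ in place of $\bar y_u$. Its distance from $\mu_\xi$ is at most $kn^{2R}/m\le\delta$.

\textbf{Property (P3).} Let $Z_d(q)=\frac1k\sum_s\sigma_{d,s}\,y_{u_{d,s}}$, and let $\zeta_d$ be its mean under $\mu_\xi$. Then $\zeta_d=0$ for $d<R$, and $\zeta_R\ge\frac12(0.48-n^{2R}/m)\ge0.2$. Define
\[
H_\xi=\{q:\ Z_d(q)\le\zeta_d-0.05\text{ for some }d\in[R]\}.
\]
By Hoeffding's inequality, $\mu_\xi(H_\xi)\le Re^{-ck}\le\delta$.

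For a type and an action, put
\[
\rho_d=\frac1{n'}\sum_ja_{d,j}\,y_{\theta_{d,j}},\qquad\nu_d=\frac1{n'}\sum_jy_{\theta_{d,j}}^2\qquad(0\le d<R),
\]
and $\rho_R=0$. Call $(\xi,\theta,a)$ \emph{typical} if $\rho_0\le1/4$ and $\nu_d\ge0.45$ for all $d<R$. By~\eqref{eq:energy}, the second condition fails with probability at most $Re^{-ck}$. Row $0$ has distinct entries except with probability $(n')^2/m\le\delta/4$. Given such a $\theta$ and the bits outside $I_\theta$, the action is fixed, and $\rho_0$ is an average of $n'$ independent mean-zero variables in $[-1,1]$. So the triple is typical except with probability $\delta/4+(R+1)e^{-ck}\le\delta/2$.

It remains to show that $w(H_\xi\,|\,\theta,a)\ge1-\delta/2$ for a typical triple. Under $w(\cdot\,|\,\theta,a)$, we have $\E Z_d=\frac12(e_d-\rho_d)$, where $e_d$ is the mean of $\sigma y_u$ in an encoded slot of level $d$. We claim that
\begin{equation}\label{eq:expand}
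\rho_{d-1}\le1/4\quad\Longrightarrow\quad e_d\le0.02 .
\end{equation}
Let $\Delta_j=y_{\theta_{d-1,j}}-a_{d-1,j}\in[-2,2]$. The average of $\Delta_jy_{\theta_{d-1,j}}$ is $\nu_{d-1}-\rho_{d-1}\ge0.2$. By Cauchy--Schwarz, the average of $\Delta_j^2$ is at least $0.04$. Use~\eqref{eq:energy} to replace $y_u$ by $\Gamma_u$ at the true values, and average over $\phi$ and then $\omega$:
\[
e_d\le0.01+\frac12\,\E\cos\Big(\frac12\sum_l\omega_l\Delta_{j_l}\Big)=0.01+\frac12\,\E\prod_{l=1}^n\cos(\Delta_{j_l}/2).
\]
Here $0\le\cos(\Delta_j/2)\le1-\Delta_j^2/10$. By Maclaurin's inequality, the mean product of non-negative numbers over a uniform $n$-subset is at most the $n$-th power of their average. So the last expectation is at most $0.996^{1000}<0.02$, proving~\eqref{eq:expand}.

Let $d$ be the first index in $[R-1]$ with $\rho_d>1/4$, or $d=R$ if there is none. Then $\rho_{d-1}\le1/4$, so $e_d\le0.02$. Thus $\E Z_d<-0.1$ if $d<R$, and $\E Z_d\le0.01$ if $d=R$. In both cases
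\[
\E Z_d\le\zeta_d-0.1 .
\]
Given the permutations, $Z_d$ is an average of $k$ independent variables in $[-1,1]$. Its conditional mean is a function of the permutation of row $d-1$ plus, if $d<R$, a function of the permutation of row $d$. A transposition affects at most two slots, so it changes either function by at most $2/k$. Since $n'=1001k$, Hoeffding's and Maurey's inequalities give $\Pr[Z_d>\E Z_d+0.05]\le3e^{-ck}\le\delta/2$. Outside this event, the target lies in $H_\xi$.
\end{proof}

\subsection{A System with Few Types}

\begin{lemma}\label{lem:butterfly}
For $\eps,\delta\in(0,1/4]$, some routing system satisfies (P1)--(P3) with $\ln|\calW|=O(\bar b^{\,5})$ and $\ln|\Theta|=O(\bar b^{\,6})$.
\end{lemma}

\begin{proof}
Set
\[
R=\lceil C_1\bar b\rceil,\quad m=2^R,\quad B^2=2\ln\frac{8(R+1)m}\delta,\quad\tau=\frac1{4RB^2},\quad k=\Big\lceil\frac{32}{\tau^2}\ln\frac4\delta\Big\rceil .
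\]
Then $k=O(\bar b^{\,5})$. For a large absolute constant $C_1$, we have $4k^22^{-R/2}\le\eps/4$ and $k^2/m\le\delta/4$.

Consider the circuit of the fast Walsh--Hadamard transform, with $m$ wires at each level $0,\dots,R$, indexed by $\{0,1\}^R$. Level $0$ carries $\xi$. Layer $d$ applies the orthogonal gate $\mathsf H=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to each pair of level-$(d-1)$ wires whose indices differ only in bit $d$. The value $z_u$ of any wire $u$ is a linear form in $\xi$ with unit Euclidean norm. At level $R$ its coefficients are $\pm2^{-R/2}$, and the average of $z_u^2$ is $1$. Call $\xi$ \emph{tame} if all $|z_u|\le B$. Since $\Pr[|z_u|>B]\le2e^{-B^2/2}$, this fails with probability at most $\delta/4$. Let $y_u$ be $z_u/B$ clipped to $[-1,1]$.

A type is a list of $k$ gates, and $I_\theta$ consists of their input wires at level $0$. An action assigns a claim $a_s\in\{\pm1\}^2$ to the inputs of the $s$-th gate. A target consists of $k$ slots $(u_s,\sigma_s)$. Under $w(\cdot\,|\,\theta,a)$ the slots are independent, and $u_s$ is uniform among the four wires of gate $s$. At output $l$, the sign has mean $(\mathsf Ha_s)_l/2$. At input $l$, it has mean $-a_{s,l}/2$, except that the mean is $0$ at level $0$. Under $\mu_\xi$ the slots are independent, and $u_s$ is a uniform wire of a uniform gate. The sign has mean $y_{u_s}/2$ at level $R$ and $0$ elsewhere. The sizes $|\calW|=4^k$ and $|\Theta|=(Rm/2)^k$ are as claimed.

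For (P1), changing $2k$ bits changes $\ln\mu_\xi(q)$ by at most $k\cdot2k\cdot2^{1-R/2}\le\eps/4$.

For (P2), let $\xi$ be tame, and draw each claim independently with the value $y_u$ of its wire as mean. A wire at level $1,\dots,R-1$ is an output of exactly one gate and an input of exactly one gate, and the two means $\pm y_u/2$ cancel. So the law of the target is $\mu_\xi$.

For (P3), let $Z=\frac1k\sum_s\sigma_sy_{u_s}$. Put $H_\xi=\{Z\le\tau/2\}$ if $\xi$ is tame, and $H_\xi=\emptyset$ otherwise. Under $\mu_\xi$, a slot is at level $R$ with probability $1/(2R)$. For tame $\xi$, the mean of $Z$ is therefore $\tau$, and $\mu_\xi(H_\xi)\le e^{-k\tau^2/8}\le\delta$.

Now consider $w(\cdot\,|\,\theta,a)$ with $\xi$ tame. A gate beyond the first layer, with input values $y$, contributes $\frac18(\langle\mathsf Ha_s,\mathsf Hy\rangle-\langle a_s,y\rangle)=0$ to the mean of $kZ$. Hence the mean of $Z$ equals
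\[
X=\frac1{8Bk}\sum_{s\text{ in layer }1}\langle a_s,\xi_{(s)}\rangle,
\]
where $\xi_{(s)}$ is the pair of bits entering gate $s$. The $k$ gates are distinct except with probability $k^2/m\le\delta/4$. In that case, given $\theta$ and the bits outside $I_\theta$, the summands are independent with mean zero, so $\Pr[X>\tau/4]\le e^{-k\tau^2/32}\le\delta/4$. If $\xi$ is tame and $X\le\tau/4$, then $w(H_\xi\,|\,\theta,a)\ge1-e^{-k\tau^2/32}\ge1-\delta/4$. The four error terms sum to at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Apply Lemma~\ref{lem:routing} with $(\delta/6)^2$ in place of $\delta$, using Lemma~\ref{lem:tree} for (a) and Lemma~\ref{lem:butterfly} for (b). This substitution changes $\bar b$ and $\ln(\bar b/\delta)$ by at most constant factors. The reduction at the start of Appendix~\ref{app:cap} extends the result from $\kappa=1$ to every $\kappa\in(0,1]$.
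\end{proof}

\begin{thebibliography}{99}

\bibitem{tokekar} P.~Tokekar, V.~Isler, and A.~Franchi, ``Multi-target visual tracking with aerial robots,'' in \emph{IROS}, 2014.

\bibitem{atanasov} N.~Atanasov, J.~Le~Ny, K.~Daniilidis, and G.~J. Pappas, ``Decentralized active information acquisition: Theory and application to multi-robot SLAM,'' in \emph{ICRA}, 2015.

\bibitem{krause} A.~Krause, A.~Singh, and C.~Guestrin, ``Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies,'' \emph{J. Mach. Learn. Res.}, vol.~9, 2008.

\bibitem{fisher} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions--II,'' in \emph{Polyhedral Combinatorics}, 1978.

\bibitem{dog} Z.~Xu and V.~Tzoumas, ``Distributed online submodular maximization under communication delays: A simultaneous decision-making approach,'' in \emph{ACC}, 2026, arXiv:2603.27803.

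\bibitem{odog} P.~Sharma, A.~Navsalkar, Z.~Xu, and V.~Tzoumas, ``Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots,'' arXiv:2610.19417, 2026.

\bibitem{osg} Z.~Xu, H.~Zhou, and V.~Tzoumas, ``Online submodular coordination with bounded tracking regret: Theory, algorithm, and applications to multi-robot coordination,'' \emph{IEEE Robot. Autom. Lett.}, vol.~8, no.~4, 2023.

\bibitem{maspl} Q.~Zhang, Y.~Sun, C.~Jin, X.~Zhang, Y.~Shu, P.~Zhao, L.~Shen, and D.~Tao, ``Effective policy learning for multi-agent online coordination beyond submodular objectives,'' arXiv:2509.22596, 2025.

\bibitem{sisalem} T.~Si~Salem, G.~\"Ozcan, I.~Nikolaou, E.~Terzi, and S.~Ioannidis, ``Online submodular maximization via online convex optimization,'' in \emph{AAAI}, 2024.

\bibitem{gharesifard} B.~Gharesifard and S.~L. Smith, ``Distributed submodular maximization with limited information,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~4, 2018.

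\bibitem{grimsman} D.~Grimsman, M.~S. Ali, J.~P. Hespanha, and J.~R. Marden, ``The impact of information in distributed submodular maximization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~4, 2019.

\bibitem{alighanbari} M.~Alighanbari and J.~P. How, ``Decentralized task assignment for unmanned aerial vehicles,'' in \emph{CDC}, 2005.

\bibitem{konda} R.~Konda, R.~Chandan, and J.~R. Marden, ``Mission level uncertainty in multi-agent resource allocation,'' arXiv:2106.04029, 2021.

\bibitem{fujii} K.~Fujii, ``The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare,'' arXiv:2506.02655, 2025.

\bibitem{hassidim} A.~Hassidim and Y.~Singer, ``Submodular optimization under noise,'' in \emph{COLT}, 2017.

\bibitem{mcmeel} C.~McMeel and Y.~Yoshida, ``Sensitivity analysis of submodular function maximization,'' arXiv:2010.04281, 2020.

\bibitem{svw} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Math. Oper. Res.}, vol.~42, no.~4, 2017.

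\bibitem{conforti} M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Appl. Math.}, vol.~7, no.~3, 1984.

\bibitem{calinescu} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, 2011.

\bibitem{feldman} M.~Feldman, ``Guess free maximization of submodular and linear sums,'' \emph{Algorithmica}, vol.~83, 2021.

\bibitem{kalai} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, no.~3, 2005.

\bibitem{baryehuda} R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman, ``A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds,'' \emph{J. ACM}, vol.~64, no.~3, 2017.

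\bibitem{rubinstein} A.~Rubinstein, ``The electronic mail game: Strategic behavior under `almost common knowledge','' \emph{Amer. Econ. Rev.}, vol.~79, no.~3, 1989.

\bibitem{balkanski} E.~Balkanski and Y.~Singer, ``The adaptive complexity of maximizing a submodular function,'' in \emph{STOC}, 2018.

\bibitem{vondrak} J.~Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' \emph{SIAM J. Comput.}, vol.~42, no.~1, 2013.

\bibitem{llv} W.~Li, P.~Liu, and J.~Vondr\'ak, ``A polynomial lower bound on adaptive complexity of submodular maximization,'' in \emph{STOC}, 2020.

\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.

\bibitem{rahimi} A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in \emph{NeurIPS}, 2007.

\bibitem{arora} S.~Arora and S.~Safra, ``Probabilistic checking of proofs: A new characterization of NP,'' \emph{J. ACM}, vol.~45, no.~1, 1998.

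\end{thebibliography}

\end{document}
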